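\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pred}[1]{\one_{\{#1\}}}
\newcommand{\dfa}{\operatorname{DFA}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Capacity of the Universal Regular Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long strings can be before the kernel that counts $n$-state
automata loses the ability to fit arbitrary labels. Over $k\geq2$ letters
there is a sharp threshold at length $(k-1)n\log_k n$. Just below it, every
labeling is fitted exactly outside a fixed, vanishing fraction of the
strings; just above it, almost no labeling is fitted noticeably better than
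by chance. With no strings excepted, we reach length
$\Omega(n\sqrt{\log n})$ and leave the remaining factor of $\sqrt{\log n}$
open.
\end{abstract}

\section{Background}

Continuing the study of linearly separable languages begun in \cite{kcm},
Kontorovich \cite{k07} introduced the kernels
\[
K_n(x,y)=\sum_{A\in\dfa(n)}\pred{x\in L(A)}\pred{y\in L(A)},
\]
where $\dfa(n)$ is the set of $n$-state DFAs over a fixed alphabet. He showed
that all regular languages are linearly separable under
\begin{equation}\label{eq:K}
K(x,y)=\pred{x=y}+\sum_{n\leq\min\{|x|,|y|\}}K_n(x,y);
\end{equation}
see also Kontorovich and Nadler \cite{kn}. In that proof, long strings are
classified by the target automaton itself, and short ones are memorized by
the diagonal term. The other automata play no part. It is natural to ask
whether they could do the memorizing: how large must $n$ be for a weighted
vote of $n$-state automata to reproduce arbitrary labels on the strings of
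length $\ell$?

Plainly $n=\ell+2$ is enough, because each string then has an automaton of
its own. This approach cannot give a sublinear bound. Shallit and Wang
\cite{sw} showed that for almost every binary string of length $\ell$, a DFA
that accepts it and no other string of that length needs $\ell/13$ states,
and Kjos-Hanssen \cite{kh} improved the constant. Known capacity results
concern automata taken one at a time: over $k$ letters, $\dfa(n)$ has
VC-dimension $(k-1+o(1))n\log_2n$ \cite{it} and accepts $n^{(k-1+o(1))n}$
languages \cite{dks}. The separating words problem \cite{gk} is the case of
just two strings, for which $\ell^{1/3+o(1)}$ states suffice \cite{chase}; a
recent preprint gives $\ell^{1/4+o(1)}$ \cite{bathie}. If arbitrary matrices
are allowed in place of transition functions, the question becomes one about
polynomial identities \cite{al,amr} or matrix product states \cite{dms}. For
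deterministic automata we know of no earlier sublinear bound.

In this paper, we show that the answer is
\[
n\sim\frac{\ell}{(k-1)\log_k\ell}
\]
once a vanishing fraction of the strings is set aside
(Theorem~\ref{thm:main}). Thus the automata span nearly all functions on the
strings of length $\ell$ essentially as soon as they outnumber those strings.
If nothing is set aside, $O(\ell/\sqrt{\log\ell})$ states suffice
(Theorem~\ref{thm:all}). Consequently, the kernel (\ref{eq:K}) remains
universal when its diagonal term is removed and its sum is cut off at a
sublinear number of states.

Three of our ingredients are old. Storing $\log n$ bits in the target of each
free transition underlies the lower bounds of \cite{it,dks}. Saving a
logarithm by sharing one table among many short blocks goes back to Lupanov
\cite{lupanov}. Automata that single out one string in a linear combination
are used in noncommutative identity testing \cite{amr}. What we add is a way
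for a deterministic automaton to share the table although it cannot remember
which block it is reading (Lemmas~\ref{lem:board} and~\ref{lem:adder}).

\section{Interpolated sets of strings}\label{sec:def}

Fix $\Sigma=\{0,\dots,k-1\}$ with $k\geq2$. Constants may depend on $k$, and
$\log$ is the natural logarithm. Let $V_n$ be the real linear span of the
functions $\one_{L(A)}$, $A\in\dfa(n)$. Adding an unreachable state shows that
$V_n\subseteq V_{n+1}$.

We say that $K_n$ \emph{interpolates} a finite set $S\subset\Sigma^*$ if its
Gram matrix on $S$ is nonsingular, so that every $f:S\to\R$ has the form
\[
f(x)=\sum_{s\in S}\beta_sK_n(s,x),\qquad x\in S.
\]
The Gram matrix is $BB^{\top}$, where $B_{x,A}=\pred{x\in L(A)}$. Its column
space is therefore that of $B$, namely the restriction of $V_n$ to $S$. Hence
$K_n$ interpolates $S$ if and only if this restriction is all of $\R^S$.

The usual count of automata limits the size of such a set. Each
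$\one_{L(A)}$ is a sum of functions $\pred{\delta(q_0,x)=q}$, and these depend
only on the reachable part of $A$. There are at most $j^{kj}$ transition
tables on $j$ states with every state reachable, and the $(j-1)!$ relabelings
that fix $q_0$ act freely on them. Since $j!\geq(j/e)^j$,
\begin{equation}\label{eq:dim}
\dim V_n\leq\sum_{j=1}^n j\cdot\frac{j^{kj}}{(j-1)!}\leq n^3e^nn^{(k-1)n}.
\end{equation}
So $K_n$ cannot interpolate much of $\Sigma^\ell$ when $\ell$ is well beyond
\[
\Lambda_n=(k-1)n\log_kn.
\]
The question is whether anything goes wrong earlier.

\section{Leading strings}

Order $\Sigma^*$ by length, and lexicographically within each length. A string
$w$ \emph{leads} a function $f:\Sigma^*\to\R$ if it is the least string with
$f(w)\neq0$. If every $w\in S$ leads some $f_w\in V_n$, then the matrix
$(f_w(x))_{w,x\in S}$ is triangular with nonzero diagonal, and $K_n$
interpolates $S$.

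A \emph{gate} is a DFA with a partial transition function and a single
accepting state, which has no outgoing edges. Its \emph{size} is the number of
its other states. Let $c(w)$ be the least $n$ such that $w$ leads a linear
combination of indicators of languages accepted by gates of size at most $n$.
Completing each gate with a dead state, we see that $w$ leads a function in
$V_{c(w)+2}$. Moreover,
\begin{equation}\label{eq:sub}
c(w)\leq|w|,\qquad c(uv)\leq c(u)+c(v).
\end{equation}
The first inequality is witnessed by a path. For the second, identify the
accepting state of a gate $G$ with the start state of a gate $G'$. Since a
string has at most one prefix in $L(G)$, the new gate has indicator
$\one_{L(G)}*\one_{L(G')}$, where
$(f*f')(z)=\sum_{z=z_1z_2}f(z_1)f'(z_2)$. This product is bilinear, and if $u$
leads $f$ and $v$ leads $f'$, then $uv$ leads $f*f'$.

To improve on (\ref{eq:sub}), we cut $w$ into pieces that share states. Let
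$(x_i)_{i\in I}$ be nonempty strings indexed by a finite set of integers. A
\emph{board} for them is a finite directed graph whose edges are labeled by
letters, with distinct labels on the edges leaving any one vertex. It has
\emph{entries} $s_i$, pairwise distinct \emph{exits} $t_i$ with no outgoing
edges, and an integer \emph{height} $h$ on the vertices that drops by exactly
one along each edge. We require, for all $i\in I$:
\begin{enumerate}
\item[(B1)] $x_i$ labels a path from $s_i$ to $t_i$;
\item[(B2)] $h(t_i)\leq0<h(s_i)$;
\item[(B3)] if $x\neq x_i$ labels a path from $s_i$ to some $t_j$ with
$j\geq i$, then $x$ has the larger letter at the first position where it
differs from $x_i$.
\end{enumerate}
In (B3) such a position exists, because a path cannot continue past an exit.
The \emph{size} of a board is the number of vertices that are not exits. A
path is a board of size $|x|$ for a single string $x$. The disjoint union of
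boards for disjoint index sets is again a board, however those sets
interleave.

\begin{lem}\label{lem:board}
If $x_1,\dots,x_m$ have a board of size $n$, then $c(x_1\cdots x_m)\leq n$.
\end{lem}

\begin{proof}
Put $w=x_1\cdots x_m$. Form a gate $G$ of size $n$, with start state $s_1$ and
accepting state $t_m$, by redirecting all edges into $t_i$ to $s_{i+1}$ and
removing $t_i$, for each $i<m$. Taking an edge that used to enter $t_i$ will
be called making \emph{jump $i$}. For $J\subseteq\{1,\dots,m-1\}$, let $G_J$
be $G$ with the edges of the jumps outside $J$ deleted. By
inclusion--exclusion,
\[
f=\sum_J(-1)^{m-1-|J|}\,\one_{L(G_J)}
\]
is the indicator of the strings in $L(G)$ that make every jump at least once.
By (B1), $f(w)=1$. We claim that $w$ leads $f$.

Suppose that $f(z)=1$ and that $z$ makes jump $i$ exactly $N_i\geq1$ times.
Cutting $z$ after each jump splits it into paths of the board, each from an
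entry to an exit. Summing their drops in height gives
\[
|z|=h(s_1)-h(t_m)+\sum_{i<m}N_i\bigl(h(s_{i+1})-h(t_i)\bigr).
\]
The coefficient of each $N_i$ is positive by (B2), and $w$ makes each jump
once. Hence $|z|\geq|w|$.

If $|z|=|w|$, then all $N_i=1$, so $z=z_1\cdots z_m$ where the $m$ paths end at
distinct exits. Suppose $z\neq w$, and let $i$ be least with $z_i\neq x_i$. The
earlier paths end at $t_1,\dots,t_{i-1}$. So $z_i$ starts at $s_i$ and ends at
some $t_j$ with $j\geq i$, and (B3) gives $z>w$.
\end{proof}

Our main board is an adder. The pieces are grouped into consecutive rounds.
Each piece enters with a register preset so that adding the piece, read as a
base-$k$ numeral, produces the number of its round. A smaller numeral produces
an earlier round, whose exits have already been used. Within a round, pieces
are told apart by their last few letters.

\begin{lem}\label{lem:adder}
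Suppose $1\leq r\leq|x_i|\leq b$ for $i\in I$, and let $y_i$, the \emph{tail}
of $x_i$, consist of its last $r$ letters. Let $\tau_i\in\{1,\dots,W\}$ be
nondecreasing in $i$, and suppose that the pairs $(\tau_i,y_i)$ are distinct.
Then $(x_i)_{i\in I}$ has a board of size at most
\[
bW+2k^b+\min\Bigl\{r|I|,\ \frac{Wk^r}{k-1}+rk^r\Bigr\}.
\]
\end{lem}

\begin{proof}
Let $\val(x)$ be the value of $x$ in base $k$, most significant digit first.
Consider the triples $(h,\sigma,u)$ with height $0\leq h\leq b$, register
$\sigma\in\Z$, and $u\in\Sigma^{\max\{0,r-h\}}$. For $h\geq1$ and $a\in\Sigma$,
draw an edge
\[
(h,\sigma,u)\ \xrightarrow{\ a\ }\ (h-1,\ \sigma+ak^{h-1},\ u'),
\]
where $u'=ua$ if $h\leq r$, and $u'$ is the empty string $\varepsilon$
otherwise. Put
\[
s_i=(|x_i|,\ \tau_i-\val(x_i),\ \varepsilon),\qquad t_i=(0,\tau_i,y_i).
\]
The exits are distinct, and $x_i$ labels a path from $s_i$ to $t_i$. The board
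is the union of these paths, so (B1) and (B2) hold. If $x$ labels a path from
$s_i$ to $t_j$ with $j\geq i$, then $|x|=|x_i|$ and
\[
\val(x)-\val(x_i)=\tau_j-\tau_i\geq0,
\]
which gives (B3).

At height $h$ on the $i$th path, the register holds $\tau_i$ minus the value
of the last $h$ letters of $x_i$. It therefore takes at most $W+k^h$ values.
The heights $r<h\leq b$ contribute at most $bW+2k^b$ vertices. The heights
$1\leq h\leq r$ contribute at most $r$ vertices per path, and in total at most
\[
\sum_{h=1}^r(W+k^h)k^{r-h}\leq\frac{Wk^r}{k-1}+rk^r.\qedhere
\]
\end{proof}

\section{The counting bound is a sharp threshold}

We can now answer the question of Sec.~\ref{sec:def}.

\begin{thm}\label{thm:main}
There is a constant $C$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] If $\ell\leq\Lambda_n-Cn\log\log n$, then $K_n$ interpolates a set
$S\subseteq\Sigma^\ell$ with
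\[
|S|\geq\bigl(1-e^{-n/\log^5n}\bigr)k^\ell.
\]
\item[(ii)] If $\ell\geq\Lambda_n+Cn$, then $K_n$ has rank at most
$2^{-n}k^\ell$ on $\Sigma^\ell$. Moreover, for all but an $o(1)$ fraction of
the languages $L\subseteq\Sigma^\ell$, every classifier $\{x:f(x)>0\}$ with
$f\in V_n$ disagrees with $L$ on at least $(\frac12-2^{-n/3})k^\ell$ strings of
length $\ell$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take $S=\{w\in\Sigma^\ell:c(w)\leq n-2\}$. Every string in $S$ leads a
function in $V_n$, so $K_n$ interpolates $S$. It remains to show that a
uniformly random $w\in\Sigma^\ell$ is likely to lie in $S$.

Write $\lambda=\log n$. Choose $r$ so that $g=k^r$ satisfies
$\lambda^2\leq g<k\lambda^2$, and put
\[
\mu=\lceil\lambda^6\rceil,\qquad
b=\lfloor\log_k(n/\lambda^7)\rfloor,\qquad
m=\lfloor\ell/b\rfloor.
\]
For large $n$ we have $1\leq r\leq b$ and $b=\log_kn-O(\log\lambda)$. If $C$ is
large enough, then $\ell\leq(k-1)n(b-\log\lambda)$, and so
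\begin{equation}\label{eq:m}
\frac{m}{k-1}\leq n-\frac{n\log\lambda}{b}.
\end{equation}

Cut $w$ into $m$ pieces of length $b$ and a remainder of length less than $b$.
Group the pieces into $W=\lceil m/(\mu g)\rceil$ rounds of $\mu g$ consecutive
pieces, the last round possibly shorter. In each round, and for each
$y\in\Sigma^r$, give the pieces with tail $y$ the colors $1,2,\dots$ in turn,
stopping after color $\mu$. Let $X$ be the number of pieces left uncolored.

The number of pieces with a given round and tail is binomial, with mean and
variance at most $\mu$. Its expected excess over $\mu$ is thus at most
$\sqrt\mu$, and
\[
\mathbf{E}X\leq Wg\sqrt\mu\leq m/\sqrt\mu+g\sqrt\mu=O(n/\lambda^3).
\]
The $m\leq(k-1)n$ tails are independent, and changing one of them changes $X$
by at most one. McDiarmid's inequality \cite{mcd},
$\mathbf{P}\{X\geq\mathbf{E}X+t\}\leq e^{-2t^2/m}$, gives
\[
\mathbf{P}\{X>n/\lambda^2\}\leq e^{-n/\lambda^5}
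\]
for large $n$. (If $m=0$, then $X=0$.)

Suppose that $X\leq n/\lambda^2$. The pieces of any one color satisfy the
hypothesis of Lemma~\ref{lem:adder}, with $\tau_i$ the number of the round.
Take one adder for each color and one path for each uncolored piece. By
Lemma~\ref{lem:board}, (\ref{eq:sub}), and the bound $\mu W\leq m/g+\mu$,
\begin{align*}
c(w)&\leq\mu\Bigl(bW+2k^b+\frac{Wg}{k-1}+rg\Bigr)+b(X+1)\\
&\leq\frac{m}{k-1}+\frac{bm}{g}+2\mu k^b+\mu(b+g+rg)+b(X+1)\\
&=\frac{m}{k-1}+O(n/\lambda).
\end{align*}
Since $b=O(\lambda)$, the saving in (\ref{eq:m}) dominates the error term.
Hence $c(w)\leq n-2$ for large $n$.

(ii) Put $N=k^\ell$. By (\ref{eq:dim}), the restriction of $V_n$ to
$\Sigma^\ell$ has dimension $d\leq2^{-n}N$ if $C$ is large enough. The sets
$\{f>0\}$ form a class of VC-dimension at most $d$ on $\Sigma^\ell$, so by
Sauer's lemma their number is at most
\[
(eN/d)^d\leq\exp\bigl((n+1)2^{-n}N\bigr).
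\]
By Hoeffding's inequality, each of them disagrees with a uniformly random $L$
on fewer than $(\frac12-2^{-n/3})N$ strings with probability at most
$\exp(-2\cdot2^{-2n/3}N)$. Since $N\geq2^n$, the product of these two bounds
tends to zero.
\end{proof}

The exceptional strings in (i) cannot always be avoided. The
Amitsur--Levitzki theorem \cite{al} states that
$\sum_\rho\sgn(\rho)M_{\rho(1)}\cdots M_{\rho(2n)}=0$ for all $n\times n$
matrices $M_1,\dots,M_{2n}$, where $\rho$ ranges over the permutations. Apply
it to the transition matrices of distinct strings $u_1,\dots,u_{2n}$ of length
$\lceil\log_k2n\rceil$. For every $f\in V_n$ and every suffix $z$, we get
\[
\sum_\rho\sgn(\rho)f(u_{\rho(1)}\cdots u_{\rho(2n)}z)=0.
\]
So $K_n$ is singular on $\Sigma^\ell$ whenever
$\ell\geq2n\lceil\log_k2n\rceil$. For $k\geq4$ this happens well below the
threshold $\Lambda_n$.

\section{Sublinearly many states interpolate all strings}

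A random string supplies the adder with many different tails. An arbitrary
string need not, but where it fails to do so it is periodic. The following is
a finite form of the Morse--Hedlund theorem \cite{mh}, with the classical
proof.

\begin{lem}\label{lem:mh}
If $|u|>2r$ and $u$ has at most $r$ distinct factors of length $r$, then
deleting the first $r$ and the last $r$ letters of $u$ leaves a string with a
period $p\leq r$.
\end{lem}

\begin{proof}
Let $F_j$ count the distinct factors of length $j$ that start at a position in
$P=\{1,\dots,|u|-r+1\}$. Since $1=F_0\leq\dots\leq F_r\leq r$, we have
$F_j=F_{j+1}$ for some $j<r$. So if the same factor of length $j$ starts at
$i,i'\in P$, then $u_i=u_{i'}$, and the factors of length $j$ at $i+1$ and
$i'+1$ agree as well. There is such a pair with $i<i'\leq r+1$. By induction,
$u_{i+t}=u_{i'+t}$ for all $t\geq0$ with $i'+t\in P$.
\end{proof}

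Given $r\geq1$, a \emph{run} of \emph{type} $(\pi,a)$ is a string $va$, where
$\pi=\pi_0\cdots\pi_{p-1}$ has length $1\leq p\leq r$, the string $v$ is a
suffix of a power of $\pi$, and the letter $a$ differs from $\pi_0$. In words,
a run is a periodic stretch together with the letter that breaks the period.
There are at most $k^{r+2}$ types.

\begin{lem}\label{lem:runs}
\textup{(a)} Every run satisfies $c(va)=O(r+\sqrt{r|v|})$.

\textup{(b)} Every indexed family of $q$ runs with $r\leq|v|\leq D$ has a board
of size $O(qr+k^rD)$.
\end{lem}

\begin{proof}
(a) Write $v=v_0\pi^d$ with $|v_0|<p$. For $0\leq e<t$, the language
$\{\pi^ja:j\equiv e\pmod t\}$ is accepted by a gate of size $pt$, namely a
cycle labeled $\pi^t$ with one edge leaving it. Hence, if the real sequence
$(\gamma_j)_{j\geq0}$ is a sum of sequences of period at most $T$, then
$\sum_j\gamma_j\one_{\{\pi^ja\}}$ is a combination of gates of size at most
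$pT$.

The number of roots of unity of order at most $T$ is
$\sum_{t\leq T}\varphi(t)\sim3T^2/\pi^2$, where $\varphi$ is Euler's function.
So for some $T=O(\sqrt{d+1})$ we may pick $d+1$ distinct such roots $\zeta$.
Their Vandermonde matrix is invertible, so some sequence
$\gamma_j=\sum_\zeta\beta_\zeta\zeta^j$ has
$\gamma_0=\dots=\gamma_{d-1}=0$ and $\gamma_d=1$. Taking real parts gives
$c(\pi^da)\leq pT$. By (\ref{eq:sub}),
$c(va)\leq p+pT=O(r+\sqrt{r|v|})$.

(b) Sort the runs into classes according to their type and to the number
$E\in\{r,2r,4r,\dots\}$ for which $E\leq|v|<2E$. Split each class into groups
of $E/r$ runs, allowing one smaller group.

For each group, take a path on the $3E$ integers $-2E,\dots,E-1$. Label the
edge from $j$ to $j+1$ by $\pi_{j\bmod p}$, and give $j$ the height $-j$. At
the vertices $0,p,2p,\dots$, one for each run in the group, attach an edge
labeled $a$ to a new exit. All these vertices lie in $[0,E)$. Assign the exits
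to the runs in order of increasing index, going from left to right if
$a<\pi_0$ and from right to left if $a>\pi_0$. A run $va$ whose exit is attached
at $e$ receives the entry $e-|v|$, which lies in $(-2E,0)$. This gives (B1) and
(B2).

The path from the entry of a run to the exit of a later run first differs from
the run's own path where one of them reads $a$ and the other reads $\pi_0$. By
our choice of direction, the path to the later exit reads the larger letter.
This gives (B3).

Full groups use $3r$ vertices per run. The smaller groups use at most
$k^{r+2}\sum_{E\leq D}3E\leq6k^{r+2}D$ vertices in all.
\end{proof}

The cycles in (a) admit no height function, so they cannot be placed inside a
board. We will use them only for very long runs, and build a separate board
between each such run and the next.

\begin{thm}\label{thm:all}
There is a constant $C'$ such that $K_n$ interpolates the set of all strings of
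length at most $\ell$ whenever
\[
n\geq\frac{C'(\ell+1)}{\sqrt{\log(\ell+2)}}.
\]
\end{thm}

\begin{proof}
Since $c(w)\leq|w|$, we may assume that $\ell$ is large. Put
\[
b=\lfloor\tfrac14\log_k\ell\rfloor,\qquad r=\lfloor\sqrt b\rfloor,
\]
so that $b\geq8r$. Fix $w$ with $|w|\leq\ell$. It suffices to find an extension
$w'=wz$ with $c(w')=O(\ell/r)$. Indeed, if $wz$ leads $f\in V_n$, then $w$ leads
$x\mapsto f(xz)$. The latter function is also in $V_n$, since appending $z$ to
the input only changes the accepting set of each automaton.

\medskip\noindent\emph{Cutting into pieces.}
We cut pieces off the front of the infinite string $w\,0^r1\,0^r1\cdots$. They
are of three kinds: ordinary pieces, spare pieces and runs. The ordinary
pieces are grouped, in order, into rounds of $r$. As long as some letter of
$w$ remains, we perform the following step.

Let $u$ consist of the next $b$ letters. Let $Y$ be the set of length-$r$ tails
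already used in the current, incomplete round, so that $|Y|<r$. Let $x$ be the
longest prefix of $u$ that has length at least $r$ and a tail outside $Y$, and
cut it off as an ordinary piece. If there is no such prefix, put
$x=\varepsilon$ and cut nothing. If $|x|\geq b/2$, the step is over.

Otherwise write $u=xu'$. By the maximality of $x$, every factor of $u'$ of
length $r$ lies in $Y$. By Lemma~\ref{lem:mh}, the first $r$ letters of $u'$
are followed by $|u'|-2r\geq r$ letters with a period $p\leq r$. Cut off those
first $r$ letters as a spare piece. Then cut off the run $va$, where $v$ is the
longest prefix of what remains that has period $p$. This $v$ contains at most
$2r$ letters of the padding, since a string of period $p\leq r$ cannot contain
both $0^r$ and $1$.

Every step consumes at least $b/2$ letters and creates at most three pieces.
So there are $O(\ell/b)$ pieces. Their concatenation $w'$ extends $w$, and
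$|w'|\leq\ell+b+2r+1\leq2\ell$. Ordinary pieces in the same round have
distinct tails.

\medskip\noindent\emph{Choosing a scale.}
Put $D_j=\sqrt\ell\,k^{2rj}$ for $0\leq j\leq r$. Then
$D_r\leq\sqrt\ell\,k^{2b}\leq\ell$. For some $j<r$, the runs with lengths in
$[D_j,D_{j+1})$ have total length at most $2\ell/r$. Call these runs
\emph{medium}, the shorter ones \emph{short}, and the longer ones \emph{long}.
Removing the long runs leaves at most
$2\ell/D_{j+1}+1\leq3\ell/D_{j+1}$ \emph{segments} of consecutive pieces.

\medskip\noindent\emph{Counting states.}
Consider a segment of $q$ pieces. Its ordinary pieces meet at most $q/r+2$
rounds. Since $b=O(r^2)$, Lemma~\ref{lem:adder} gives them a board of size at
most
\[
b(q/r+2)+2k^b+qr=O(qr+k^b).
\]
Its short runs have a board of size $O(qr+k^rD_j)$ by
Lemma~\ref{lem:runs}(b). Give each spare piece and each medium run its own
path. By Lemma~\ref{lem:board}, the values of $c$ on the segments sum to
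\[
O\Bigl(\frac{\ell r}{b}+\frac{\ell}{r}
+\frac{\ell}{D_{j+1}}\bigl(k^b+k^rD_j\bigr)\Bigr)
=O\Bigl(\frac{\ell}{r}+\ell^{3/4}+\frac{\ell}{k^r}\Bigr)
=O\Bigl(\frac{\ell}{r}\Bigr).
\]
A long run has $|v|\geq\sqrt\ell\geq r^3$, so Lemma~\ref{lem:runs}(a) gives
$c(va)=O(|v|/r)$. The long runs thus contribute $O(\ell/r)$ as well, and
(\ref{eq:sub}) yields $c(w')=O(\ell/r)$.
\end{proof}

\section{Universal regular kernel without the diagonal}

We return to the kernel (\ref{eq:K}). Let $\|A\|$ be the number of states of
$A$, and let $\nu$ be a nondecreasing function from lengths to positive
integers. The \emph{embedding by concept} of \cite{k07}, with cutoff $\nu$, is
\[
[\alpha_\nu(x)]_A=\pred{x\in L(A)}\pred{\|A\|\leq\nu(|x|)}.
\]
Its kernel is $\sum_{n\leq\nu(\min\{|x|,|y|\})}K_n(x,y)$. As in \cite{k07}, a
language is \emph{finitely linearly separable} under $\alpha_\nu$ if it equals
$\{x:\langle\theta,\alpha_\nu(x)\rangle>0\}$ for some $\theta$ of finite
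support.

\begin{cor}
If $\nu(\ell)\geq C'(\ell+1)/\sqrt{\log(\ell+2)}$ for all $\ell$, then every
regular language is finitely linearly separable under $\alpha_\nu$. If
$\nu(\ell)\leq(1-\epsilon)\ell/((k-1)\log_k\ell)$ for some $\epsilon>0$ and
infinitely many $\ell$, then some finite language is not.
\end{cor}

\begin{proof}
Let $H$ be the linear span of the coordinates of $\alpha_\nu$, viewed as
functions of $x$. For every $f\in V_n$, it contains
$f(x)\pred{\nu(|x|)\geq n}$. Since $V_n\subseteq V_{n+1}$, it also contains
$f(x)\pred{\nu(|x|)=n}$. Under the first hypothesis, the set
$\{x:\nu(|x|)=n\}$ is finite, and $K_n$ interpolates it by
Theorem~\ref{thm:all}. So $H$ contains every function of finite support. As
$\one_{L(A)}$ differs from the coordinate indexed by $A$ by such a function, it
lies in $H$.

Under the second hypothesis, take a large $\ell$ as described and put
$n=\lfloor(1-\epsilon)\ell/((k-1)\log_k\ell)\rfloor$. Then
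$\ell\geq\Lambda_n+Cn$, and every member of $H$ agrees on $\Sigma^\ell$ with a
member of $V_n$. Now apply Theorem~\ref{thm:main}(ii).
\end{proof}

Our results also have a dual reading. By Theorem~\ref{thm:all}, any two
distinct probability distributions on the strings of length at most $\ell$
have different acceptance probabilities under some DFA with
$O(\ell/\sqrt{\log\ell})$ states. Conversely, when $\ell\geq\Lambda_n+Cn$,
some nonzero vector on $\Sigma^\ell$ is orthogonal to $V_n$. Its entries sum to
zero, because $V_n$ contains the constants. Its positive and negative parts,
normalized, are distributions with disjoint supports that no $n$-state DFA
tells apart. Separating two distributions can therefore require
$\Omega(\ell/\log\ell)$ states, far more than are needed to separate two
strings.

\section{Conclusion}

For all but a vanishing fraction of strings, the capacity of $K_n$ is
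determined, to first order, by the number of automata. For all strings at once
our answer is incomplete: the greatest length up to which $K_n$ is strictly
positive definite lies between $\Omega(n\sqrt{\log n})$ and
$(\min\{k-1,2\}+o(1))\,n\log_kn$. The loss in our proof comes from stretches,
such as those of the Fibonacci word, that are aperiodic and yet have few
distinct factors. Is the true order $n\log n$? Can the window in
Theorem~\ref{thm:main} be narrowed to $O(n)$? Does the same threshold hold if
only permutation automata are counted?

\end{document}
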